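\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Tr}{\mathsf{Tr}\,}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pd}{p_{\mathsf{data}}}
\newcommand{\es}{\varepsilon_{\mathsf{score}}}
\DeclareMathOperator{\dv}{div}

\title{$\Theta(\sqrt{dL}/T)$ Convergence Theory for Diffusion Probabilistic Models:\\ Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

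\begin{document}
\maketitle

\begin{abstract}
Li and Yan proved that $T$ steps of the denoising diffusion probabilistic model (DDPM) sampler give total variation error $O(d\log^3T/T)$ in dimension $d$ under a first moment assumption, and they asked whether the rate $d/T$ is tight. We determine the exact rate. Under the same assumption, the error is $O(\sqrt{dL}\log^{3/2}T/T)$ plus the usual $\ell_2$ score estimation term. Here $L$ is a one-sided, high-probability Lipschitz constant of the normalized scores, and every distribution admits $L=8d$. The best previous bound was $\sqrt d\min\{L,\sqrt d\}\log^2T/T$. We then prove that, even with exact scores, our bound is attained up to a constant factor for every $L$ between a multiple of $\log(dT)$ and $d$. In particular, the worst-case error of DDPM has order $\min\{1,d\log^{3/2}T/T\}$ once $d\gg\log T$. For data of intrinsic dimension $k$, we improve the rate $k/T$ to $\sqrt{k\min\{k,L\}}/T$, up to logarithmic factors. The hard instances are Gaussian mixtures built from dense lattices, on which the sampler systematically overweights the widest components.
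\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A diffusion model turns data into noise through a forward process $X_0\to X_1\to\cdots\to X_T$. It generates samples through a reverse process $Y_T\to\cdots\to Y_1$, driven by estimates of the score functions $\nabla\log p_{X_t}$. The DDPM sampler \cite{ho} is the basic stochastic implementation: each step evaluates one score on a fixed time grid and adds Gaussian noise. This paper studies the total variation (TV) distance between the laws of $Y_1$ and $X_1$, as a function of the dimension $d$ and the number of steps $T$.

\paragraph{Prior convergence guarantees.} Three lines of work are relevant. We omit logarithmic factors here and record them in Table~\ref{tab}.
\begin{itemize}
\item \emph{Upper bounds for DDPM.} Li and Yan \cite{ly} improved the rate $\sqrt{d/T}$ of Benton et al.\ \cite{benton} to $d/T$, and to $k/T$ for data of intrinsic dimension $k$. See also \cite{lhc}, and \cite{ab} for bounds in terms of information measures. Jain and Zhang \cite{jz} obtained the Kullback--Leibler (KL) rate $d^2/T^2$ for a closely related sampler. Jiao, Zhou and Li \cite{jzl} proved the TV rate $\sqrt d\min\{L,\sqrt d\}/T$, where $L$ is a high-probability Lipschitz constant of the normalized scores. This gains nothing over $d/T$ once $L\ge\sqrt d$.
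\item \emph{Lower bounds for DDPM.} For a Gaussian target the KL error is $\Omega(d/T^2)$ \cite{jzl}, which corresponds to the scale $\sqrt d/T$ in TV. This leaves a gap of $\sqrt d$ in the question, raised in \cite{ly}, of whether $d/T$ is tight.
\item \emph{Other samplers.} Rejection sampling achieves high accuracy with $d$ score queries, or $\sqrt{dL}$ under a Lipschitz condition \cite{ccdr}. Adaptive predictor--corrector schemes need only $\sqrt d$ queries when the scores are accurate enough \cite{settle,wz}, matching the lower bound of Xun and Price \cite{xp}. The papers \cite{settle,wz} also show that a sampler which does not amplify score errors needs about $d$ queries. These lower bounds exploit the allowance for inexact scores. They do not determine the error of DDPM with exact scores, or its rate when $T\gg d$.
\end{itemize}
The following question therefore remains.
\begin{quote}
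\emph{What is the true convergence rate of the DDPM sampler, and how does it depend on the regularity of the data?}
\end{quote}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & Upper bound in TV & Lower bound\\ \hline
Li and Yan \cite{ly} & $d\log^3T/T$ & ---\\ \hline
Jain and Zhang \cite{jz} (related sampler) & $d\log^{3/2}T/T$ & ---\\ \hline
Jiao, Zhou and Li \cite{jzl} & $\sqrt d\min\{L,\sqrt d\}\log^2T/T$ & $\sqrt{\KL}\gtrsim\sqrt d/T$\\ \hline
\textbf{This paper} & $\sqrt{dL}\log^{3/2}T/T$ & $\TV\gtrsim\sqrt{dL}\log^{3/2}T/T$\\ \hline
\end{tabular}
\caption{Error of DDPM with exact scores, truncated at a constant. General distributions correspond to $L\asymp d$. Our lower bound is for $\log(dT)\ll L\le d$.}\label{tab}
\end{table}

\paragraph{Our contributions.}
\begin{itemize}
\item \emph{An $O(\sqrt{dL}/T)$ rate.} Theorem~\ref{thm:main} contains the main theorem of \cite{ly} and improves on $d/T$ whenever $L\ll d$. It improves on \cite{jzl} by the factor $\min\{\sqrt L,\sqrt{d/L}\}$. For example, at $L=\sqrt d$ the rate drops from $d/T$ to $d^{3/4}/T$.
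\item \emph{Low-dimensional structure.} Theorem~\ref{thm:low} replaces $d$ by the intrinsic dimension, which addresses a question in \cite{jzl}.
\item \emph{A matching lower bound.} Theorem~\ref{thm:lower} shows that Theorem~\ref{thm:main} is optimal in $d$, $L$ and $T$, including the power of the logarithm. The case $L=d$ answers the question of \cite{ly}. Even with exact scores, DDPM on these schedules needs nearly $d$ steps, while the samplers of \cite{settle,wz} need about $\sqrt d$.
\end{itemize}
At the endpoint $L\asymp d$, an upper bound of our order already appears in \cite{jz} for the sampler studied there. What is new at that endpoint is its optimality.

\section{Problem set-up}

\paragraph{Forward process.} Let $X_0\sim\pd$ in $\R^d$, and let $X_t=\sqrt{\alpha_t}X_{t-1}+\sqrt{\beta_t}W_t$ with $\alpha_t=1-\beta_t$ and independent $W_t\sim\N(0,I_d)$. Put
\[
\overline\alpha_t=\prod_{i\le t}\alpha_i,\qquad \tau_t=\frac{1-\overline\alpha_t}{\overline\alpha_t},\qquad \delta_t=\tau_t-\tau_{t-1}=\frac{\beta_t}{\overline\alpha_t}.
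\]
For constants $c_0,c_1>0$, we allow any learning rates that satisfy
\begin{equation}\label{eq:schedule}
\beta_1=T^{-c_0},\qquad \overline\alpha_T\le T^{-c_1/2},\qquad \frac h8\le\frac{\delta_t}{\tau_{t-1}}=\frac{\beta_t}{\alpha_t-\overline\alpha_t}\le h:=\frac{8c_1\log T}{T}\quad(2\le t\le T).
\end{equation}
In particular, $\log(\tau_T/\tau_1)\le 8c_1\log T$. The schedule of \cite{ly}, namely $\beta_{t+1}=\frac h8\min\{\beta_1(1+\frac h8)^t,1\}$ with $c_1$ large relative to $c_0$, satisfies \eqref{eq:schedule}. The upper bounds are in \cite[Appendix C]{ly}. The lower bound follows from $1-\overline\alpha_t\le\sum_{i\le t}\beta_i\le\beta_1(1+\frac h8)^t$.

\paragraph{Reverse process.} Let $s_t$ be an estimate of $s_t^\star=\nabla\log p_{X_t}$, and set
\[
\es^2=\frac1T\sum_{t=1}^T\E|s_t(X_t)-s_t^\star(X_t)|^2 .
\]
The DDPM sampler starts from $Y_T\sim\N(0,I_d)$ and iterates
\begin{equation}\label{eq:ddpm}
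Y_{t-1}=\alpha_t^{-1/2}\big(Y_t+\beta_ts_t(Y_t)+\sigma_tZ_t\big),\qquad t=T,\dots,2,
\end{equation}
with independent $Z_t\sim\N(0,I_d)$. We treat both coefficient designs considered in \cite{ly}:
\[
\text{(I)}\quad\sigma_t^2=\beta_t,\qquad\qquad\text{(II)}\quad\sigma_t^2=\frac{\beta_t(\alpha_t-\overline\alpha_t)}{1-\overline\alpha_t}.
\]

\paragraph{Notation.} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the Euclidean, spectral and Frobenius norms. The density of $\N(0,\tau I)$ is $\phi_\tau$, and $Z$ is a standard Gaussian vector independent of $X_0$. The density of $X_0+\sqrt\tau Z$ is $q_\tau=\pd*\phi_\tau$, and $\E_\tau$, $\PP_\tau$ refer to $x\sim q_\tau$. The constants $c,C$ and those hidden in $\lesssim$ depend only on the fixed constants $c_0,c_1,c_M,C_{\mathsf{cover}}$. Throughout, $T$ exceeds a sufficiently large constant.

\section{Main results}

\subsection{General theory: an $O(\sqrt{dL}/T)$ convergence bound}

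Our only assumption is a slightly weaker form of the one in \cite{ly}.

\begin{assumption}\label{as}
$\E|X_0|\le\sqrt d\,T^{c_M}$ for a constant $c_M>0$, and the schedule has $c_1\ge4(c_M+1)$.
\end{assumption}

We measure regularity through the positive semidefinite matrix
\[
\Sigma_\tau(x)=\mathsf{Cov}\big(Z\mid X_0+\sqrt\tau Z=x\big)=I+\tau\nabla^2\log q_\tau(x).
\]

\begin{definition}\label{def:L}
For $L\ge1$, we call $\pd$ \emph{$L$-regular} if $\PP_\tau(\|\Sigma_\tau\|>L)\le d^{-2}$ for all $\tau>0$.
\end{definition}

Every distribution is $8d$-regular (Lemma~\ref{lem:tail}), and log-concave distributions are $1$-regular. The non-uniform Lipschitz condition of \cite{jzl} reads $\PP_\tau(\|\Sigma_\tau-I\|>L)\le d^{-4}$, so it implies $(L+1)$-regularity.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold and let $\pd$ be $L$-regular. Under either design (I) or (II),
\[
\TV(p_{X_1},p_{Y_1})\le C\,\frac{\sqrt{dL}\,\log^{3/2}T}{T}+C\es\sqrt{\log T}.
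\]
In particular, Assumption~\ref{as} alone gives $\TV(p_{X_1},p_{Y_1})\lesssim d\log^{3/2}T/T+\es\sqrt{\log T}$.
\end{theorem}

The sampler does not need to know $L$, and no regularity is required of the estimates $s_t$.

\subsection{Adapting to unknown low-dimensional structure}

\begin{definition}[Intrinsic dimension, as in \cite{ly}]
Fix $\varepsilon=T^{-c_\varepsilon}$ with $c_\varepsilon\ge c_0/2$. Let $N_\varepsilon$ be the $\varepsilon$-covering number of the support of $\pd$. An intrinsic dimension is any $k\ge1$ with $\log N_\varepsilon\le C_{\mathsf{cover}}k\log T$.
\end{definition}

\begin{theorem}\label{thm:low}
Let Assumption~\ref{as} hold and let $\pd$ be $L$-regular with intrinsic dimension $k$. Under design (II),
\[
\TV(p_{X_1},p_{Y_1})\le C\,\frac{\sqrt{k\min\{k,L\}}\,\log^{2}T}{T}+C\es\sqrt{\log T}+\sqrt d\,T^{c_M-c_1/4}.
\]
\end{theorem}

The last term is the initialization error. It is at most $1/T$ when $d$ is polynomial in $T$ and $c_1$ is large enough.

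\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There are constants $c,L_0>0$ with the following property. Fix a schedule satisfying \eqref{eq:schedule} and either design (I) or (II). For every $L_0\le L\le d$, there is an $L$-regular $\pd$ with $\E|X_0|^2\le3d$ on which the sampler with exact scores $s_t=s_t^\star$ satisfies
\begin{equation}\label{eq:lb1}
\TV(p_{X_1},p_{Y_1})\ge c\min\Big\{1,\frac{\sqrt{dL}\,\log T}{T}\Big\}.
\end{equation}
If moreover $L\ge L_0\log(dT)$, there is such a $\pd$ with
\begin{equation}\label{eq:lb2}
\TV(p_{X_1},p_{Y_1})\ge c\min\Big\{1,\frac{\sqrt{dL}\,\log^{3/2}T}{T}\Big\}.
\end{equation}
\end{theorem}

We note three features of this result.
\begin{itemize}
\item \emph{The exact rate.} The hard instances satisfy Assumption~\ref{as}. Hence, for $L_0\log(dT)\le L\le d$, the worst-case error over $L$-regular targets has exactly the order in \eqref{eq:lb2}. Taking $L=d$, the worst case under Assumption~\ref{as} alone is $\Theta(\min\{1,d\log^{3/2}T/T\})$.
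\item \emph{Global smoothness.} The instance for \eqref{eq:lb1} has $\|\Sigma_\tau(x)\|\le L$ for all $x$ and $\tau$. A global Lipschitz condition could therefore save at most a factor $\sqrt{\log T}$.
\item \emph{The nature of the error.} The instances are Gaussian mixtures whose components can be identified from a sample. DDPM gives these components the wrong weights.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

We view a DDPM step as a step of the probability flow followed by forward noising. This device is taken from \cite{lj,jz,jzl}. The improvement comes from computing the mean squared acceleration of the flow exactly, after which only one factor of $\|\Sigma_\tau\|$ has to be bounded by $L$.

\subsection{Preliminaries}

Write $g_\tau=\nabla\log q_\tau$ and
\[
a_j(\tau)=\E_\tau\Tr\Sigma_\tau^j,\qquad V_\tau=\sqrt\tau\,q_\tau^{-1}\dv(q_\tau\Sigma_\tau),
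\]
where the divergence is taken column by column. Note that $a_1\le d$ and $\tau\E_\tau|g_\tau|^2\le d$. The first identity below is familiar from stochastic localization \cite{benton}. The second is of Bochner type, and related identities are used in \cite{jz}.

\begin{lemma}\label{lem:id}
For every $\pd$ and $\tau>0$, we have $\tau a_1'=a_2-a_1$ and $\E_\tau|V_\tau|^2=a_3-a_2-\tau a_2'$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:id}.\end{proof}

\begin{lemma}\label{lem:tail}
(a) Every $\pd$ satisfies $\E_\tau e^{\Tr\Sigma_\tau/4}\le2^{d/2}$ and is $8d$-regular.

(b) If $\pd$ is $L$-regular and $\E_\tau e^{\Tr\Sigma_\tau/32}\le e^D$ with $1\le D\le d$, then $a_1(\tau)\lesssim D$ and
\[
a_3(\tau)\lesssim\min\{L,D\}\,a_2(\tau)+D.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:tail}.\end{proof}

In the variables $x_t=Y_t/\sqrt{\overline\alpha_t}$, the sampler starts from $\N(0,(1+\tau_T)I)$ and reads
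\begin{equation}\label{eq:ve}
x_{t-1}=x_t+\delta_t\widehat g_t(x_t)+\sqrt{\chi_t\delta_t}\,Z_t,\qquad \widehat g_t(x)=\sqrt{\overline\alpha_t}\,s_t(\sqrt{\overline\alpha_t}\,x).
\end{equation}
Here $\chi_t=1$ under (I) and $\chi_t=\tau_{t-1}/\tau_t$ under (II). The target law of $x_t$ is $q_{\tau_t}$, and exact scores give $\widehat g_t=g_{\tau_t}$. Put $d_*=d$ under (I) and $d_*=0$ under (II).

\subsection{Step 1: introducing an auxiliary sequence}

Consider the probability flow $\dd y/\dd\tau=-g_\tau(y)/2$. Jensen's inequality gives $e^{\tau|g_\tau|^2/4}\le2^{d/2}q_{2\tau}/q_\tau$, and $q_\tau$ has a Gaussian lower bound. So the smooth field $g_\tau$ grows at most linearly, locally uniformly in $\tau>0$. The flow therefore exists globally, and by the heat equation it transports the densities $q_\tau$ into one another.

Let $\Phi_t$ be the flow map from time $\tau_t$ to time $\tau_t':=\tau_{t-1}-\chi_t\delta_t$. Define
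\[
\overline X_T\sim q_{\tau_T},\qquad \overline X_{t-1}=\Phi_t(\overline X_t)+\sqrt{\chi_t\delta_t}\,Z_t .
\]
Then $\overline X_t\sim q_{\tau_t}$ for every $t$. Let $\overline{\mathsf P}$ be the law of this path, and let $\mathsf Q$ be the path law of \eqref{eq:ve} started from $q_{\tau_T}$. The two chains have Gaussian transitions with equal covariances. The chain rule gives
\begin{equation}\label{eq:chain}
\KL(\overline{\mathsf P}\|\mathsf Q)\lesssim\sum_{t=2}^T\frac1{\delta_t}\E_{\tau_t}\big|\Phi_t(x)-x-\delta_tg_{\tau_t}(x)\big|^2+\sum_{t=2}^T\delta_t\,\E_{\tau_t}|\widehat g_t-g_{\tau_t}|^2 .
\end{equation}

\subsection{Step 2: controlling discretization error}

Let $H=\nabla^2\log q_\tau$. The heat equation gives $\partial_\tau g=\frac12\nabla\Tr H+Hg$. Along the flow, therefore,
\[
\frac{\dd}{\dd\tau}g_\tau(y)=\frac12(\nabla\Tr H+Hg)=\frac{V_\tau-\sqrt\tau g_\tau}{2\tau^{3/2}},
\]
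and hence
\[
\frac{\dd^2y}{\dd\tau^2}=-\frac{V_\tau-\sqrt\tau g_\tau}{4\tau^{3/2}},\qquad\qquad\frac{\dd^2y}{\dd(\sqrt\tau)^2}=-\frac{V_\tau}{\sqrt\tau}.
\]
Under (I) we have $\tau_t'=\tau_t-2\delta_t$, and $x+\delta_tg_{\tau_t}(x)$ is the first-order Taylor approximation of $\Phi_t(x)$ in the variable $\tau$. Under (II) we have $\sqrt{\tau_t'}=\sqrt{\tau_t}-\delta_t/\sqrt{\tau_t}$, and the same expression is the first-order approximation in the variable $\sqrt\tau$. We apply Cauchy--Schwarz to the integral remainder and use that the flow has marginals $q_\tau$. In both cases,
\[
\frac1{\delta_t}\E_{\tau_t}\big|\Phi_t(x)-x-\delta_tg_{\tau_t}(x)\big|^2\lesssim h^2\int_{\tau_t'}^{\tau_t}\big(\E_\tau|V_\tau|^2+d_*\big)\frac{\dd\tau}\tau .
\]
By \eqref{eq:schedule}, the intervals $[\tau_t',\tau_t]$ lie in $[\tau_1/2,\tau_T]$ and cover each point $O(1)$ times. For every $r\in[\tau_1/10,\tau_1/2]$, Lemma~\ref{lem:id} gives
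\[
\int_{\tau_1/2}^{\tau_T}\E_\tau|V_\tau|^2\frac{\dd\tau}\tau\le\int_r^{\tau_T}\E_\tau|V_\tau|^2\frac{\dd\tau}\tau\le a_2(r)+\int_{\tau_1/10}^{\tau_T}a_3\frac{\dd\tau}\tau .
\]
Average this over $r$ with respect to $\dd r/r$. The first sum in \eqref{eq:chain} is then at most a constant times $h^2\mathcal I$, where
\[
\mathcal I=\int_{\tau_1/10}^{\tau_T}(a_3+a_2+d_*)\frac{\dd\tau}\tau .
\]
The first identity of Lemma~\ref{lem:id} gives
\begin{equation}\label{eq:a2}
\int_{\tau_1/10}^{\tau_T}a_2\frac{\dd\tau}\tau\le a_1(\tau_T)+\int_{\tau_1/10}^{\tau_T}a_1\frac{\dd\tau}\tau ,
\end{equation}
which is $O(d\log T)$. Lemma~\ref{lem:tail} with $D=d$ now yields $\mathcal I\lesssim dL\log T$.

\subsection{Step 3: controlling estimation and initialization errors}

The second sum in \eqref{eq:chain} equals $\sum_{t\ge2}\beta_t\E|s_t(X_t)-s_t^\star(X_t)|^2$, which is at most $hT\es^2$. Thus, with no moment assumption,
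\begin{equation}\label{eq:path}
\KL(\overline{\mathsf P}\|\mathsf Q)\lesssim h^2\mathcal I+\es^2\log T\lesssim dLh^2\log T+\es^2\log T .
\end{equation}
Given $X_0$, the KL divergence of $X_T$ from $\N(0,I)$ is at most $(\overline\alpha_T|X_0|^2+d\overline\alpha_T^2)/2$. Pinsker's inequality and Assumption~\ref{as} give $\TV(p_{X_T},p_{Y_T})\le\sqrt d\,T^{c_M-c_1/4}$. By data processing and Pinsker's inequality,
\begin{equation}\label{eq:master}
\TV(p_{X_1},p_{Y_1})\le Ch\sqrt{\mathcal I}+C\es\sqrt{\log T}+\sqrt d\,T^{c_M-c_1/4}.
\end{equation}
The last term is at most $\sqrt d/T$, and Theorem~\ref{thm:main} follows.\qed

\section{Proof of Theorem~\ref{thm:low}}

Fix an $\varepsilon$-net of the support with $N_\varepsilon$ points, and let $\tau\ge\tau_1/10$, so that $\varepsilon^2\le10\tau$. Let $x^\circ$ be the net point nearest to $X_0$, and let $\widehat x$ be the net point nearest to $x=X_0+\sqrt\tau Z$. Then $|\widehat x-x^\circ|^2\le2\langle x-x^\circ,\widehat x-x^\circ\rangle$. It follows that
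\[
|X_0-\widehat x|\le3\varepsilon+2\sqrt\tau M,\qquad M=\max_{y\ne x^\circ}\frac{|\langle Z,y-x^\circ\rangle|}{|y-x^\circ|},
\]
where $y$ ranges over the net and an empty maximum is zero. We have $\E e^{M^2/4}\le\sqrt2N_\varepsilon$. Since $\widehat x$ is a function of $x$,
\[
\Tr\Sigma_\tau(x)\le\tau^{-1}\E\big[|X_0-\widehat x|^2\mid x\big]\le180+8\E[M^2\mid x].
\]
By Jensen's inequality, Lemma~\ref{lem:tail}(b) applies with $D=\min\{d,Ck\log T\}$.

The I-MMSE formula \cite{gsv} states that $\int_r^\infty a_1\,\dd\tau/\tau=2I(X_0;X_0+\sqrt rZ)$ when $X_0$ has finite variance. This holds here because the support is bounded. Conditioning on $x^\circ$ bounds the mutual information by $\log N_\varepsilon+\varepsilon^2/(2r)$. So the right side of \eqref{eq:a2} is $O(k\log T)$. As $d_*=0$,
\[
\mathcal I\lesssim\min\{L,k\log T\}\,k\log T+k\log^2T\lesssim k\min\{k,L\}\log^2T .
\]
Substituting this into \eqref{eq:master} proves the theorem.\qed

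\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We first work in a dimension $n$ to be chosen later, and write $\eta=nh$. We assume that $n$ is at least a large constant and that $\eta$ is at most a small constant. Steps 1 and 2 produce an error of order $\eta$ at one noise scale. Step 3 repeats it at about $\log T$ scales, and Step 4 repeats it in $d/n$ independent blocks.

Mixtures with exponentially many components also underlie the query lower bounds of \cite{xp,settle,wz}, where inexact scores hide a random codebook. Our scores are exact. We use a lattice, whose spectral gap forces the discretization to be biased in a fixed direction.

\subsection{Preliminaries}

By the Conway--Thompson theorem \cite[Chapter II, Theorem 9.5]{mh}, there are self-dual lattices in $\R^n$ whose nonzero vectors have squared length at least $(1-o(1))n/(2\pi e)$. Fix a self-dual lattice $\Lambda$ with $|\lambda|^2\ge n/18$ for all nonzero $\lambda\in\Lambda$. The torus $\mathbb T=\R^n/\Lambda$ has volume one, and its heat kernel is
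\[
\theta_r(z)=\sum_{\lambda\in\Lambda}\phi_r(z-\lambda)=\sum_{\lambda\in\Lambda}e^{-2\pi^2r|\lambda|^2}e^{2\pi\mathrm i\langle\lambda,z\rangle}.
\]
Let $r_0=10^{-5}$. For $u\ge0$ define
\[
f_u=\tfrac12(1+\theta_{u+r_0}),\quad\psi_u=\log f_u,\quad v_u=\nabla\psi_u,\quad H_u=\nabla^2\psi_u,\quad J(u)=\int_{\mathbb T}|v_u|^2,\quad\mathcal E(u)=-\int_{\mathbb T}\psi_u .
\]
Part (a) below is a standard lattice smoothing estimate; compare \cite{mr}.

\begin{lemma}\label{lem:torus}
The following bounds hold uniformly on $\mathbb T$, with constants independent of $n$.
\begin{enumerate}
\item[(a)] $|\theta_r-1|\le e^{-nr/2}$ for $r\ge6$, and $|v_u|\lesssim e^{-nu/4}$ for $u\ge12$.
\item[(b)] $|v_u|^2+\|H_u\|+|\Delta\psi_u|+n^{-1/2}|\nabla\Delta\psi_u|\lesssim ne^{-u/4}$ for $u\ge0$.
\item[(c)] $\int_{\mathbb T}\|H_u\|_{\rm F}^2\ge2nJ(u)$.
\item[(d)] $\mathcal E(u)=\frac12\int_u^\infty J\le\log2$, and $\int_{r_0}^6J\gtrsim1$.
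\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:torus}.\end{proof}

We also need the following fact. For odd $K$ and $0\le x\le1/2$,
\begin{equation}\label{eq:bin}
\PP\big(\mathsf{Bin}(K,\tfrac12+x)>K/2\big)-\tfrac12\gtrsim\min\{1,x\sqrt K\}.
\end{equation}
The left side vanishes at $x=0$ and has derivative $K\binom{K-1}{(K-1)/2}(\frac14-x^2)^{(K-1)/2}\ge0$. This derivative has order $\sqrt K$ when $x\sqrt K\le1/4$, which proves \eqref{eq:bin}.

\subsection{Step 1: exhibiting a bias on the torus}

\begin{lemma}\label{lem:bias}
Let $w_0>\dots>w_N>0$ satisfy
\[
\frac h{16}\le\frac{w_i-w_{i+1}}{w_{i+1}}\le h,\qquad w_N\le r_0,\qquad w_0\ge12,\qquad e^{-nw_0/4}\le\eta,
\]
and let $\kappa_i\in[(1+h)^{-1},1+h]$. For $\zeta\in[1,2]$, put $u_i=w_i/\zeta$ and $\Delta_i=u_i-u_{i+1}$. Let $z_0$ be uniform on $\mathbb T$ and
\begin{equation}\label{eq:z}
z_{i+1}=z_i+\Delta_iv_{u_i}(z_i)+\sqrt{\kappa_i\Delta_i}\,Z_i .
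\end{equation}
Then $\E[1/f_{u_N}(z_N)]\ge1+c\eta$ for some $\zeta\in[1,2]$.
\end{lemma}

If $z_N$ had the correct density $f_{u_N}$, this expectation would equal one.

\begin{proof}
Take $\zeta$ uniform on $[1,2]$. Let $(B_i)$ be the walk \eqref{eq:z} without its drift, lifted to $\R^n$. Each $B_i$ is uniform modulo $\Lambda$. A Gaussian change of measure gives $\E[1/f_{u_N}(z_N)]=\E e^G$, where
\[
G=\sum_{i<N}\frac1{\kappa_i}\Big(\langle v_{u_i}(B_i),B_{i+1}-B_i\rangle-\frac{\Delta_i}2|v_{u_i}(B_i)|^2\Big)-\psi_{u_N}(B_N).
\]
We show that the mean of $G$ is almost nonnegative, while its fluctuations are large.

We have $\E[G\mid\zeta]=\mathcal E(u_N)-\sum_i\Delta_iJ(u_i)/(2\kappa_i)$. The substitution $u=w_i/\zeta$ gives
\[
\E\sum_{i<N}\Delta_iJ(u_i)=\int_0^\infty\frac{J(u)}u\sum_{i<N}(w_i-w_{i+1})\mathbf 1\{u\le w_i\le2u\}\,\dd u .
\]
The intervals $(w_{i+1},w_i]$ in the inner sum are disjoint and lie in $[u-hu,2u]\cap[w_N,\infty)$. Their total length is therefore at most $u(\PP(u_N\le u)+h)$. By Lemma~\ref{lem:torus}(d), the display is at most $2\E\mathcal E(u_N)+2h\log2$. Hence $\E G\ge-3h$.

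In Appendix~\ref{app:G} we prove that
\begin{equation}\label{eq:anti}
\PP(|G|\ge c\sqrt\eta)\ge c,
\end{equation}
with $c$ independent of $n$. Since $e^x-1-x\gtrsim\min\{x^2,1\}$, we get $\E e^G\ge1-3h+c'nh$. The last term dominates $3h$ for large $n$. Some value of $\zeta$ does at least as well as the average.
\end{proof}

\subsection{Step 2: transferring the bias to a Gaussian mixture}

Given $\nu=\N(\mu,\rho I_n)$ and a scale $\zeta S\le\rho$, define the \emph{split} of $\nu$ to be the distribution
\[
P_\nu(\dd x)\propto f_0\big((x-\mu)/\sqrt{\zeta S}\big)\,\nu(\dd x).
\]
It is a mixture of Gaussians, which we call the children of $\nu$. The \emph{wide} child is $\nu$ itself, with weight $1/(2f_{\rho/(\zeta S)}(0))$. The \emph{narrow} children are
\begin{equation}\label{eq:narrow}
\N\big(\mu+\gamma'\sqrt{\zeta S}\,\lambda,\ \gamma'r_0\zeta S\,I\big),\qquad\lambda\in\Lambda,\qquad\gamma'=\frac\rho{\rho+r_0\zeta S}\in[\tfrac12,1].
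\end{equation}
Completing the square gives
\begin{equation}\label{eq:split}
(P_\nu*\phi_\tau)(x)=(\nu*\phi_\tau)(x)\,\frac{f_u(z)}{f_{\rho/(\zeta S)}(0)},\qquad\gamma=\frac\rho{\rho+\tau},\quad u=\frac{\gamma\tau}{\zeta S},\quad z=\frac{\gamma(x-\mu)}{\sqrt{\zeta S}} .
\end{equation}
In particular, given an observation $x$ at noise level $\tau$, the wide child has posterior probability $1/(2f_u(z))$.

\begin{lemma}\label{lem:scale}
Let $A\ge A_0\max\{1,n^{-1}\log T\}$, where $A_0\ge4/r_0$ is a large constant. Suppose that $\rho\ge2AS$, $\tau_{t^+}\in[AS,2AS]$ and $\tau_{t^-}\le2S/A$. Then there is $\zeta\in[1,2]$ with the following property. Run \eqref{eq:ve} with the exact scores of $P_\nu$ from time $t^+$ to time $t^-$, from any starting point. The posterior probability of the wide child at $x_{t^-}$ has expectation at least $\frac12+c\eta$.
\end{lemma}

\begin{proof}
Let $\gamma_t,u_t,z_t$ be the quantities in \eqref{eq:split} at $(\tau_t,x_t)$. The score there is
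\[
-\frac{x_t-\mu}{\rho+\tau_t}+\frac{\gamma_t}{\sqrt{\zeta S}}\,v_{u_t}(z_t),
\]
and $u_t-u_{t-1}=\gamma_t\gamma_{t-1}\delta_t/(\zeta S)$. So \eqref{eq:ve} becomes exactly
\[
z_{t-1}=z_t+(u_t-u_{t-1})v_{u_t}(z_t)+\sqrt{\kappa_t(u_t-u_{t-1})}\,Z_t,\qquad\kappa_t=\chi_t\frac{\gamma_{t-1}}{\gamma_t}\in[(1+h)^{-1},1+h].
\]
(These are the coordinates of the F\"ollmer process; compare \cite{koike}.) The numbers $w_t=\zeta u_t$ do not depend on $\zeta$. For $t\le t^+$ we have $\gamma_t\ge1/2$, so
\[
\frac{w_t-w_{t-1}}{w_{t-1}}=\frac{\gamma_t\delta_t}{\tau_{t-1}}\in\Big[\frac h{16},h\Big],\qquad w_{t^+}\ge\frac A2,\qquad w_{t^-}\le r_0 .
\]
Let $t^*$ be the largest index with $w_{t^*}\le w_{t^+}/2$. Between $t^+$ and $t^*$ we have $u_t\ge A/10$, and the noise accumulates variance at least $A/10$. By Lemma~\ref{lem:torus}(a), the chain rule and Pinsker's inequality, removing the drift from these steps changes the law of $z_{t^*}$ by $O(e^{-nA/40})$ in TV. Without the drift, $z_{t^*}$ modulo $\Lambda$ is within $e^{-nA/20}$ of uniform. Both errors are $O(T^{-2})$, which is much smaller than $\eta$. Now apply Lemma~\ref{lem:bias} to the steps from $t^*$ to $t^-$, and use $0\le1/f_u\le2$.
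\end{proof}

Apply the lemma with $\nu=\N(0,I_n)$, $A=A_0\log T$, $S=1/(2A)$ and $t^-=1$, and take $\pd=P_\nu$. The posterior probability of the wide child takes values in $[0,1]$. Its mean under $q_{\tau_1}$ is the weight of that child, which is $\frac12+O(T^{-2})$. Also, \eqref{eq:split} gives $\Sigma_\tau=\gamma(I+uH_u)$. With Lemma~\ref{lem:torus}(b), we obtain
\begin{equation}\label{eq:one}
\TV(p_{X_1},p_{Y_1})\gtrsim nh\qquad\text{and}\qquad\sup_{\tau,x}\|\Sigma_\tau(x)\|\lesssim n .
\end{equation}

\subsection{Step 3: accumulating the bias over scales}

In this step we assume in addition that $n\ge C\log T$ and $\eta\sqrt{\log T}\le c$, with $C$ large and $c$ small. We construct a target in $\R^n$ with
\begin{equation}\label{eq:many}
\TV(p_{X_1},p_{Y_1})\gtrsim nh\sqrt{\log T}.
\end{equation}

Take $A=A_0$ and $S_j=A^{1-2j}/2$. Choose an odd $K\asymp\log T$ with $A^{-2K}/2\ge\tau_1$. For $0\le j\le K$, choose $t_j$ with $\tau_{t_j}\in[AS_{j+1},2AS_{j+1}]=[S_j/A,2S_j/A]$.

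We build a tree whose nodes are labeled by Gaussians. The root, at level $0$, is $\N(0,I_n)$. Each node at level $j-1$ is split at scale $\zeta S_j$, where $\zeta$ comes from Lemma~\ref{lem:scale} with $(t^+,t^-)=(t_{j-1},t_j)$. The lemma applies because, by induction and \eqref{eq:narrow}, every node at level $j$ has variance at least $2AS_{j+1}$. Let $\nu_0,\dots,\nu_K$ be a random path from the root, drawn with the mixture weights. Let $\pd$ be the law of a sample $X_0$ from $\nu_K$.

The next lemma says that the path can be decoded, and that only one split matters at any given noise level.

\begin{lemma}\label{lem:tree}
There are partially defined maps $\dec_j$ from $\R^n$ to the nodes at level $j$, such that $\dec_j(x)$, when defined, is a child of $\dec_{j-1}(x)$, and the following hold.
\begin{enumerate}
\item[(a)] For $\tau\ge1$, we have $q_\tau/\phi_{1+\tau}=1+O(T^{-3})$ uniformly. Every wide child has weight $\frac12+O(T^{-3})$.
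\item[(b)] Points with different values of $\dec_j$ are at distance at least $\sqrt{nS_j}/200$. For $\tau\le\tau_{t_j}$, we have $\dec_j(X_0+\sqrt\tau Z)=\nu_j$ with probability $1-O(T^{-3})$.
\item[(c)] For $t\le t_0$, a point $x\sim q_{\tau_t}$ is \emph{good at time $t$} with probability $1-O(T^{-3})$. This means:
\begin{enumerate}
\item[(i)] $\sqrt{\tau_t}\,|g_{\tau_t}(x)|\le2\sqrt n$, and $\dec_j(x)$ is defined for all $j$ with $t\le t_j$;
\item[(ii)] if $t_j<t\le t_{j-1}$ and $\nu=\dec_{j-1}(x)$, then $\sqrt{\tau_t}\,|g_{\tau_t}(x)-\nabla\log(P_\nu*\phi_{\tau_t})(x)|\le T^{-3}$;
\item[(iii)] if $t=t_j$ with $j\ge1$ and $\nu=\dec_{j-1}(x)$, then under $P_\nu$ the child $\dec_j(x)$ has posterior probability at least $1-T^{-3}$ given $x$.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:tree}.\end{proof}

\paragraph{The sampler stays at good points.} Let $\mathcal B$ be the set of paths that are not good at some time $t\le t_0$. The auxiliary chain of Section~\ref{sec:upper} has marginals $q_{\tau_t}$, so $\overline{\mathsf P}(\mathcal B)\lesssim T^{-2}$. Since squared Hellinger distance is at most KL divergence,
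\[
\mathsf Q(\mathcal B)\le2\overline{\mathsf P}(\mathcal B)+2\KL(\overline{\mathsf P}\|\mathsf Q)\lesssim T^{-2}+\eta^2\log T .
\]
The last step is \eqref{eq:path} in dimension $n$ with $L=8n$. By Lemma~\ref{lem:tree}(a), the same bound holds when the sampler starts from its Gaussian initialization.

With probability $1-O(T^{-2})$, we also have $|Z_t|\le2\sqrt n$ for all $t$. On a good path with this property, a step from a time $t\le t_j$ has length at most $4\sqrt{hn\tau_t}<\sqrt{nS_j}/200$. By Lemma~\ref{lem:tree}(b), $\dec_j(x_t)$ is then constant over $t\le t_j$.

\paragraph{Comparison with an idealized sampler.} Start at $x_{t_0}$, and let $\nu_0'$ be the root. For $j=1,\dots,K$, run \eqref{eq:ve} from $t_{j-1}$ to $t_j$ with the exact scores of $P_{\nu_{j-1}'}$. Then draw a child $\nu_j'$ from its posterior under $P_{\nu'_{j-1}}$ given the current point. By Lemma~\ref{lem:scale}, conditionally on all earlier stages, $\nu_j'$ is wide with probability at least $\frac12+c\eta$. The number of wide choices therefore stochastically dominates $\mathsf{Bin}(K,\frac12+c\eta)$.

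Couple the transitions of the actual and idealized samplers maximally. Suppose that they agree at a good point in stage $j$, and that this point decodes to $\nu_{j-1}'$. By (ii), their next iterates differ with probability $O(T^{-3})$. By (iii), at the end of the stage $\nu_j'\ne\dec_j(x_{t_j})$ with probability at most $T^{-3}$. Summing over the steps and using the previous paragraph, we get $\dec_K(x_1)=\nu_K'$ except with probability $O(T^{-2}+\eta^2\log T)$.

\paragraph{The test.} Let $\mathcal W$ be the set of $x$ for which $\dec_K(x)$ is defined and its path from the root has more than $K/2$ wide choices. Lemma~\ref{lem:tree}(a,b) gives $\PP_{\tau_1}(\mathcal W)=\frac12+O(T^{-2})$. On the other hand, \eqref{eq:bin} gives
\[
\PP(x_1\in\mathcal W)\ge\tfrac12+c\eta\sqrt{\log T}-C\eta^2\log T-CT^{-2}.
\]
Since $1/T\le\eta\sqrt{\log T}$, and this quantity is at most a small constant, \eqref{eq:many} follows.

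\subsection{Step 4: taking products}

Let $m=\lfloor d/n\rfloor$. Take $\pd$ to be the product of $m$ copies of the target from Step 2 or Step 3 and a standard Gaussian in the remaining coordinates. Both block targets have $q_1\le2\phi_2$, by \eqref{eq:split} and Lemma~\ref{lem:tree}(a). Hence $\E|X_0|^2\le3d$. With exact scores the sampler acts independently on the blocks, and $\Sigma_\tau$ is block diagonal.

Let $\epsilon$ be the TV error in one block. Choose an event $E$ with probability $p$ under the target and $p+\epsilon$ under the sampler. In each block, toss a coin with success probability $\frac12+\frac12(\mathbf 1_E-p)$. The coins are fair under the target and have bias $\epsilon/2$ under the sampler. Apply \eqref{eq:bin} to the largest odd number of blocks. The total TV error is at least a constant times $\min\{1,\sqrt m\,\epsilon\}$.

For \eqref{eq:lb1}, take $n=\lfloor c\min\{L,1/h\}\rfloor$ with $c$ small, and use \eqref{eq:one}. Then $\|\Sigma_\tau\|\le L$ everywhere, and the error is at least a constant times $\min\{1,\sqrt{dn}\,h\}$. If $n\asymp L$, this is \eqref{eq:lb1}. If $n\asymp1/h$, it is a constant, because $d\ge n$.

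For \eqref{eq:lb2}, take $n=\lfloor c\min\{L,1/(h\sqrt{\log T})\}\rfloor$ and argue in the same way with \eqref{eq:many}. By Lemma~\ref{lem:tail}(a), each block has $\|\Sigma_\tau\|>L$ with probability at most $2^{n/2}e^{-L/4}\le d^{-3}$. So the product is $L$-regular. In both cases the required lower bound on $n$ holds once $L_0$ and $T$ are large.\qed

\section{Discussion}

For schedules satisfying \eqref{eq:schedule} and $\log(dT)\ll L\le d$, the worst-case discretization error of DDPM on $L$-regular targets has order $\min\{1,\sqrt{dL}\log^{3/2}T/T\}$. The error $d/T$ for general targets is thus a property of the sampler, and no sharper analysis can remove it.

Several questions remain. Our lower bound covers grids that are geometric up to constant factors, and we have not proved it for arbitrary grids or for grids tuned to the target. For $L_0\le L\lesssim\log(dT)$, a factor $\sqrt{\log T}$ separates our two bounds. We also do not know the optimal power of the logarithm in Theorem~\ref{thm:low}. Finally, it would be interesting to know whether DDIM has a similar bias on lattice mixtures.

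\appendix

\section{Proof of auxiliary lemmas in Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:id}}\label{app:id}

Consider polynomials in the ratios $\partial_x^\alpha q_\tau/q_\tau$, with coefficients smooth in $\tau$. Each ratio is a power of $\tau$ times the conditional expectation of a Hermite polynomial in $Z$. So these functions have moments of all orders under $q_\tau$, locally uniformly in $\tau$. The class is closed under spatial derivatives and, by the heat equation, under $\partial_\tau$. This justifies the integrations by parts and the differentiations below.

Drop the subscript $\tau$ and put $H=\nabla^2\log q$. For $F$ in this class, $\frac{\dd}{\dd\tau}\E F=\E[\partial_\tau F+\frac12\Delta F]$ and $\E[\Delta F+g\cdot\nabla F]=0$. Therefore
\[
\frac{\dd}{\dd\tau}\E F=\E\,\mathcal DF,\qquad\mathcal D=\partial_\tau-\tfrac12\Delta-g\cdot\nabla .
\]
Differentiating $\partial_\tau\log q=\frac12(\Tr H+|g|^2)$ twice in space gives $\mathcal DH=H^2$. Hence
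\[
\tau\mathcal D\Sigma=\Sigma^2-\Sigma,\qquad\mathcal D\,\Tr\Sigma^2=2\Tr(\Sigma\,\mathcal D\Sigma)-\|\nabla\Sigma\|_{\rm F}^2 .
\]
Taking expectations, we obtain
\begin{equation}\label{eq:derivs}
\tau a_1'=a_2-a_1,\qquad\tau a_2'=2(a_3-a_2)-\tau\E\|\nabla\Sigma\|_{\rm F}^2 .
\end{equation}
For a vector field $F$ in the class, two integrations by parts give
\[
\E(\dv F+g\cdot F)^2=\E\Big[\sum_{i,j}\partial_iF_j\,\partial_jF_i-F^\top HF\Big].
\]
Sum this over the columns of $\Sigma$. The tensor $\nabla\Sigma=\tau\nabla^3\log q$ is symmetric, and $\tau H=\Sigma-I$. We get
\[
\E|V|^2=\tau\E\|\nabla\Sigma\|_{\rm F}^2-(a_3-a_2).
\]
Combining this with \eqref{eq:derivs} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

(a) Since $\Tr\Sigma_\tau(x)\le\E[|Z|^2\mid x]$, Jensen's inequality gives $\E_\tau e^{\Tr\Sigma_\tau/4}\le\E e^{|Z|^2/4}=2^{d/2}$. Hence $\PP_\tau(\|\Sigma_\tau\|>8d)\le e^{-d}\le d^{-2}$.

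(b) Jensen's inequality gives $a_1\le32D$. For $y>64D$ we have $y^3\lesssim e^{y/64}\le e^{y/32-D}$. So the event $\{\Tr\Sigma_\tau>64D\}$ contributes $O(1)$ to $a_3$. On its complement,
\[
\Tr\Sigma_\tau^3\le\min\{L,64D\}\,\Tr\Sigma_\tau^2+(64D)^3\mathbf 1\{\|\Sigma_\tau\|>L\}.
\]
Take expectations and use $D^3/d^2\le D$.\qed

\section{Proof of auxiliary results in Section~\ref{sec:lower}}

We use below that a ball of radius $R$ in $\R^n$ has volume at most $(2\pi eR^2/n)^{n/2}$.

\subsection{Proof of Lemma~\ref{lem:torus}}\label{app:torus}

(a) For $j\ge1$, a packing argument shows that at most $(2j+3)^n\le5^{jn}$ lattice points satisfy $j\le|\lambda|/\sqrt{n/18}<j+1$. Since $2\pi^2>18$, for $r\ge6$ we have
\[
\sum_{\lambda\ne0}e^{-2\pi^2r|\lambda|^2}\le\sum_{j\ge1}(5e^{-r})^{jn}\le e^{-nr/2}.
\]
For $r\ge12$ and $1\le i\le3$, it follows that
\[
\sum_{\lambda\ne0}(2\pi|\lambda|)^ie^{-2\pi^2r|\lambda|^2}\lesssim\sum_{\lambda\ne0}e^{-\pi^2r|\lambda|^2}\le e^{-nr/4}.
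\]
This bounds $\nabla\theta_r$, $\nabla^2\theta_r$, $\Delta\theta_r$ and $\nabla\Delta\theta_r$. As $f_u\ge1/2$, we obtain (a), and also (b) for $u\ge12$.

(b) Let $u\le12$ and $r=u+r_0$. Write $f_u=\mathfrak m*\phi_r$, where $\mathfrak m$ is the average of Lebesgue measure and counting measure on $\Lambda$. Fix $z$, draw $y$ with law proportional to $\phi_r(z-y)\mathfrak m(\dd y)$, and put $U=(z-y)/\sqrt r$. For $r'\le6$ we have $\theta_{r'}\le(6/r')^{n/2}\theta_6$. Together with (a), this gives
\[
\E e^{|U|^2/4}=2^{n/2}\,\frac{1+\theta_{2r}(z)}{1+\theta_r(z)}\le C^n .
\]
Hence $\E|U|^4\lesssim n^2$. The claim now follows from
\[
v_u=-\frac{\E U}{\sqrt r},\qquad H_u=\frac{\mathsf{Cov}(U)-I}r,\qquad\nabla\Delta\psi_u=-\frac{\E[|U-\E U|^2(U-\E U)]}{r^{3/2}} .
\]

(c) This is Parseval's identity, since $4\pi^2|\lambda|^2\ge2n$ for $\lambda\ne0$.

(d) We have $\partial_u\psi=\frac12(\Delta\psi+|v|^2)$, so $\mathcal E'=-J/2$. Also $\mathcal E(\infty)=0$ and $\psi\ge-\log2$, which proves the first claim. By Markov's inequality, $f_{r_0}$ gives mass at least $1/4$ to the image in $\mathbb T$ of the centered ball of radius $\sqrt{4nr_0}$. That image has volume at most $1/20$. Since $\mathcal E(r_0)$ is the KL divergence of the uniform law from $f_{r_0}$, Pinsker's inequality gives $\mathcal E(r_0)\ge2/25$. Finally, $\mathcal E(6)\le e^{-3n}$ by (a).\qed

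\subsection{Proof of the anti-concentration bound \eqref{eq:anti}}\label{app:G}

In this subsection $t=u_0-u$ is a continuous time variable, and integrals run over $0\le t\le u_0-u_N$. Given $\zeta$, interpolate $(B_i)$ by a Brownian motion $B$ with variance rate $\kappa=\kappa_i$ during step $i$. It is uniform modulo $\Lambda$ at all times. The functions $\psi,v,H$ are evaluated along $(u,B)$, and expectations include $\zeta$.

During step $i$, put
\[
\widehat v=v_{u_i}(B_i),\qquad e=v-\widehat v,\qquad\ell=u-u_{i+1}\le\Delta_i\le hu .
\]
It\^o's formula gives
\begin{equation}\label{eq:ito}
\dd\psi=v\cdot\dd B-\tfrac12|v|^2\dd t+\tfrac12(\kappa-1)\Delta\psi\,\dd t,\qquad\dd v=H\,\dd B+b\,\dd t,
\end{equation}
where $b=-Hv+\frac12(\kappa-1)\nabla\Delta\psi$. By Lemma~\ref{lem:torus}(b),
\begin{equation}\label{eq:pointwise}
|b|\lesssim n\exp(-u/4)\,(|v|+h\sqrt n),\qquad\ell\|H\|+\ell|\widehat v|^2\lesssim\eta,\qquad\int|(\kappa-1)\Delta\psi|\,\dd t\lesssim\eta .
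\end{equation}

\paragraph{Energy bounds.} Let $Q=\int|v|^2\dd t$. We have $\psi\ge-\log2$ and $|\psi_{u_0}|\lesssim\eta$. So \eqref{eq:ito} gives $Q\le2\int v\cdot\dd B+C$. Hence $\E Q\lesssim1$, and then $\E Q^2\lesssim\E Q+1\lesssim1$.

Applying It\^o's formula to $u|v|^2$, which is $O(n)$, gives
\[
\int u\kappa\|H\|_{\rm F}^2\,\dd t\le Cn+Q+2\int u|v||b|\,\dd t-2\int u\,v\cdot H\,\dd B .
\]
The third term is $O(n(Q+1))$, and the martingale has second moment $O(n^2\E Q)$. So the left side has $L^2$ norm $O(n)$. Consequently
\[
W:=\int\ell\kappa\|H\|_{\rm F}^2\,\dd t\qquad\text{satisfies}\qquad\E W^2\lesssim\eta^2 .
\]

For a lower bound, fix $u\in[r_0,6]$. The point $\zeta u$ is uniform on $[u,2u]\subset[w_N,w_0]$. The gaps of the grid $(w_i)$ there have order $hu$, and $\zeta\ell$ is the distance from $\zeta u$ to the next grid point below. So $\E\ell\gtrsim h$ at this value of $u$. By Lemma~\ref{lem:torus}(c,d),
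\[
\E W\gtrsim h\int_{r_0}^6nJ(u)\,\dd u\gtrsim\eta .
\]

\paragraph{The main term.} Let $\xi$ be the integral of $H\,\dd B$ from the beginning of the current step. The process $\ell|\xi|^2$ vanishes at both ends of each step, so It\^o's formula gives
\[
\int|\xi|^2\dd t=W+2\int\ell\,\xi\cdot H\,\dd B .
\]
Thus $\E\int|\xi|^2\dd t=\E W\asymp\eta$. By \eqref{eq:pointwise}, the last martingale has second moment $O(\eta^3)$, so $\E(\int|\xi|^2\dd t)^2\lesssim\eta^2$.

Let $M=\int\xi\cdot\dd B$. Then $\E M^2\asymp\eta$, and the Burkholder--Davis--Gundy inequality gives $\E M^4\lesssim\eta^2$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\PP(|M|\ge c\sqrt\eta)\ge c .
\end{equation}

\paragraph{The remainder.} The difference $e-\xi$ is the integral of $b$ within the current step. By \eqref{eq:pointwise},
\[
\int|e-\xi|^2\dd t\le h^2\int u^2|b|^2\dd t\lesssim\eta^2(Q+1).
\]
It follows that $\E\int|e|^2\dd t\lesssim\eta$ and $\E\int|\widehat v|^2\dd t\lesssim1$. Substituting \eqref{eq:ito} into the definition of $G$ gives
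\begin{align*}
G+M={}&\int\widehat v\cdot e\,\dd t+\frac12\int|e|^2\dd t-\int(e-\xi)\cdot\dd B\\
&+\int(\kappa^{-1}-1)\Big(\widehat v\cdot\dd B-\frac12|\widehat v|^2\dd t\Big)-\frac12\int(\kappa-1)\Delta\psi\,\dd t-\psi_{u_0}(B_0).
\end{align*}
By the preceding bounds, every term except the first has $L^1$ norm $O(\eta)$. For the first term, integration by parts in each step gives
\[
\int\widehat v\cdot e\,\dd t=\int\ell\,\widehat v\cdot H\,\dd B+\int\ell\,\widehat v\cdot b\,\dd t .
\]
By \eqref{eq:pointwise}, the martingale has second moment $O(\eta\,\E W)=O(\eta^2)$. By Cauchy--Schwarz, the last integral has $L^1$ norm at most
\[
\Big(\E\int|\widehat v|^2\dd t\Big)^{1/2}\Big(h^2\,\E\int u^2|b|^2\dd t\Big)^{1/2}\lesssim\eta .
\]
So $\E|G+M|\lesssim\eta$. When $\eta$ is small, Markov's inequality and \eqref{eq:pz} give \eqref{eq:anti}.\qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

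Call a quantity \emph{negligible} if it is at most $T^Ce^{-cn}$. Since $n,K\le T$, this property is preserved under square roots and under multiplication by fixed powers of $n$, $K$ or $T$. When $n/\log T$ is large enough, all the negligible quantities below are $O(T^{-3})$.

\paragraph{Finer splits are invisible.} Let $\tau\ge\tau_{t_j}/2$, and consider a split at scale $\zeta S_i$ with $i>j$. In \eqref{eq:split} we have $u\ge\min\{\rho,\tau\}/(4S_i)\ge A/8$ and $\rho/(\zeta S_i)\ge A$. By Lemma~\ref{lem:torus}(a), this split changes the density at noise level $\tau$ by a factor $1+O(e^{-3n})$. Iterating over the levels, we obtain:
\begin{itemize}
\item[($*$)] For $\tau\ge\tau_{t_j}/2$, up to a factor whose distance from $1$ is uniformly negligible, the density of $X_0+\sqrt\tau Z$ given $\nu_j$ is $\nu_j*\phi_\tau$. If $j\ge1$, its density given $\nu_{j-1}$ is $P_{\nu_{j-1}}*\phi_\tau$, up to such a factor.
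\end{itemize}
The case $j=0$ and the formula for the weight of the wide child prove (a).

\paragraph{Decoding.} Let $R=\sqrt n/100$. For a node at level $j-1$, with parameters as in \eqref{eq:narrow}, put $y=(x-\mu)/(\gamma'\sqrt{\zeta S_j})$. Assign $x$ to the narrow child $\lambda$ if $|y-\lambda|\le2R$. Assign it to the wide child if $\operatorname{dist}(y,\Lambda)\ge3R$. These regions are at mutual distance at least $R$ in $y$, hence at least $\sqrt{nS_j}/200$ in $x$. Let $\dec_0$ be the root, and define $\dec_j$ by applying these rules recursively. Since $S_j$ decreases, the separation in (b) follows.

Suppose that $x$ is drawn from a child convolved with $\phi_{\tau_{t_j}}$. For the narrow child $\lambda$, the vector $y-\lambda$ is a centered Gaussian with variance at most $2r_0+8/A\le4r_0$ per coordinate. So $|y-\lambda|\le R$ except with negligible probability. For the wide child, $y$ has variance at least $A$, so its density modulo $\Lambda$ is at most $2$. By the volume bound, $\operatorname{dist}(y,\Lambda)\ge4R$ except with negligible probability.

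By ($*$), the same conclusions hold for $X_0+\sqrt{\tau_{t_j}}Z$ given $\nu_j$. For $\tau\le\tau_{t_j}$, this observation can be obtained from the one at level $\tau$ by adding Gaussian noise. In the variable $y$, that noise has variance at most $8/A\le2r_0$ per coordinate, so its norm is at most $R$ except with negligible probability. A union bound over the levels completes (b), with negligible failure probability.

\paragraph{Good points.} Write $\tau=\tau_t$ and $x=X_0+\sqrt\tau Z$. Since $\sqrt\tau g_\tau(x)=-\E[Z\mid x]$, we have $\PP_\tau(\tau|g_\tau|^2>4n)\le2^{n/2}e^{-n}$. Together with (b), this proves (i).

For (ii), let $F=\{\dec_{j-1}(x)\ne\nu_{j-1}\}$, including the case where the decoder is undefined. Its probability is negligible. Outside $F$ we have $\E[Z\mid x,\nu_{j-1}]=\E[Z\mid x,F^{\rm c}]$, and therefore
\[
\big|\E[Z\mid x]-\E[Z\mid x,\nu_{j-1}]\big|\le\PP(F\mid x)\,\big|\E[Z\mid x,\nu_{j-1}]\big|+\E[|Z|\mathbf 1_F\mid x].
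\]
The right side has mean at most $2\sqrt{n\PP(F)}$, which is negligible. The left side is $\sqrt\tau$ times the distance between $g_\tau(x)$ and the score of the conditional law given $\nu_{j-1}$.

To compare the latter with the score of $P_{\nu_{j-1}}*\phi_\tau$, write the noise as $\sqrt{\tau/2}\,(Z'+Z'')$ with independent standard Gaussians. In either model the score is $-\sqrt{2/\tau}$ times the posterior mean of $Z''$. By ($*$) at level $\tau/2$, the ratio of the two posterior densities of $Z''$ differs negligibly from $1$. So $\sqrt\tau$ times the difference of the scores is at most a negligible multiple of $\E[|Z''|\mid x,\nu_{j-1}]$, whose mean is at most $\sqrt n$. Markov's inequality now proves (ii).

For (iii), by ($*$) we may draw $x$ from $\nu_j*\phi_{\tau_{t_j}}$, at a negligible cost in TV. In this model, consider the posterior probability, given $(x,\nu_{j-1})$, that $\nu_j\ne\dec_j(x)$. Its mean is $\PP(\nu_j\ne\dec_j(x))$, which is negligible. Also $\nu_{j-1}=\dec_{j-1}(x)$ except with negligible probability. Markov's inequality proves (iii).\qed

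\end{document}
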